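\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{\textsf{Query-Cluster}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{Clustering with Noisy Queries: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set of $n$ elements is divided into $k$ unknown clusters, and an oracle
tells us whether two elements share a cluster. Each answer is wrong with
probability $p<1/2$ and does not change on repetition. The main theorem of
Mazumdar and Saha says that $O(nk\log n/(1-2p)^2)$ queries suffice to find
every cluster of size $\Omega(\log n/(1-2p)^2)$ and to return the maximum
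likelihood clustering. We give a short proof that uses only Hoeffding's
inequality. One degree test both discovers clusters and grows them, so that
recovery and query complexity follow from two tail estimates and an
induction. The maximum likelihood assertion was originally argued under the
hypothesis that the estimate equals the true clustering. That case is
immediate here, and a separate argument removes the hypothesis. We also give
a short proof of the accompanying lower bound.
\end{abstract}

\maketitle

\section{Introduction}

In crowdsourced entity resolution and in the prediction of signed edges, a
hidden clustering has to be learned from comparisons that are costly and
unreliable. Mazumdar and Saha \cite{MS} modeled this by an oracle that reports
whether two elements belong together, and errs with probability $p$. Asking
again gives the same answer, so an error can be corrected only by looking at
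other pairs.

Write $\delta=1-2p$. The main theorem of \cite{MS}, their Theorem~2, gives an
algorithm that makes $O(nk\log n/\delta^2)$ queries without knowing the number
$k$ of clusters. It recovers all clusters of size $\Omega(\log n/\delta^2)$
and returns the maximum likelihood (ML) clustering of all $\binom n2$ answers.
Their Theorem~1 is a nearly matching lower bound. In this paper we prove both
theorems from first principles.

\head{Query-Optimal Algorithms.}
The algorithm of \cite{MS} keeps a fully queried pool of unassigned elements,
finds a piece of one cluster in the pool, and grows that piece by majority
vote. We keep this outline. The difficult step is finding the piece. In
\cite{MS} it is the heaviest subgraph of the pool. Its analysis takes three
claims, with a case analysis on how the subgraph meets the clusters, and
further arguments handle growth and exclude duplicate clusters.

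The simplest later proof that we know is due to Del Pia, Ma and Tzamos
\cite{DMT}, who take the largest subset of the pool all of whose cuts are
positive. They show that large subclusters pass this test, that every other
large set has a cut that fails it, and that a separate majority test grows
clusters correctly. Their theorem also covers semi-random noise, which ours
does not. It does not include the ML assertion.

\head{Efficient Algorithms.}
Polynomial time algorithms appear in \cite{MS,LMT,PZ,XH,DMT,MPZ,ZC}. For
general $k$ they need larger clusters and additional queries, so they do not
imply the theorem considered here.

\head{Correlation Clustering and the Stochastic Block Model.}
The ML estimate is an optimal correlation clustering \cite{BBC} of the answers.
Joachims and Hopcroft \cite{JH} bound its error in a planted model. Chen and Xu
\cite{CX} analyze maximum likelihood for clusters of equal size by counting
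candidates according to their distance from the truth, a standard device that
we use as well. Exact recovery of large clusters in the presence of small ones
is known for convex and spectral methods at sizes of order $\sqrt n$ up to
logarithms, first under a gap in the cluster sizes \cite{ACX} and then without
one \cite{MPZ,ZC}. The ML assertion calls for such a statement about the exact
optimum at size $\log n/\delta^2$. We know of no earlier proof of it.

\head{Contributions.}
The problem, as posed in \cite{MS}, is the following.

\begin{problem}[\cc]
The set $V=[n]$, $n\ge2$, is partitioned into unknown nonempty clusters
$V_1,\dots,V_k$. Each pair $\{u,v\}$ has an answer
$\omega(u,v)\in\{\pm1\}$, which a query reveals. Answers are independent. An
answer is $-1$ with probability $p$ inside a cluster and with probability $q$
across clusters, where $0<p<q<1$ are known. The task is to recover the clusters
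with few adaptive queries. The \emph{symmetric} case is $q=1-p$.
\end{problem}

\noindent$\bullet$ \emph{Lower Bound (Section~\ref{sec:lower}).}
One counting inequality, valid for every run of an algorithm, replaces the
selection of rarely queried clusters and elements in \cite{MS}. One family of
instances handles both of their notions of balance.

\smallskip
\noindent$\bullet$ \emph{Information-Theoretic Optimal Algorithm
(Section~\ref{sec:upper}).}
We look only at sets of one fixed size $m$. Such a set accepts an element if
the answers between them add up to at least $\delta m/2$, and it starts a
cluster if it accepts its own members. This test involves no optimization and
no cuts, and its analysis has no cases depending on sizes.
Lemmas~\ref{lem:seed} and~\ref{lem:run} give the query bound, the recovery of
large clusters, and the ML assertion under the hypothesis made in
\cite[Theorem~3]{MS}, namely that the ML estimate is the true clustering. These
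two lemmas replace the whole of the earlier analysis.

\smallskip
\noindent$\bullet$ \emph{The ML Estimate (Lemma~\ref{lem:ml} and
Appendix~\ref{app}).}
Theorem~2 of \cite{MS} is stated without that hypothesis, which can fail when
small clusters are present. We prove the theorem as stated, by showing that
every large cluster is a block of the ML estimate.

\smallskip
Logarithms are natural and all implied constants are absolute. The parameters
$k,p,q$ may depend on $n$.

\section{Lower bound for the faulty-oracle model}\label{sec:lower}

Let $D(p\|q)$ be the Kullback--Leibler divergence between Bernoulli laws. The
bound in \cite{MS} is $\Omega(nk/\Delta(p\|q))$, where
$\Delta(p\|q)=\frac12(D(p\|q)+D(q\|p))$. We prove the sharper form mentioned
there, which uses
\[
d=\min\{D(p\|q),D(q\|p)\}\le\Delta(p\|q).
\]
Call a clustering \emph{balanced} if all cluster sizes lie in
$[\frac n{20k},\frac{4n}k]$. The definition in \cite{MS} asks for either one of
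these two inequalities, so our promise is stronger. We also reveal $k$ to the
algorithm, and therefore leave out $k=1$ and $k=n$, where there is only one
clustering.

\begin{theorem}[\cc\ Lower Bound]\label{thm:lower}
Let $1<k<n$. A randomized algorithm that recovers every balanced clustering
with $k$ clusters with probability at least $3/4$ makes
$\Omega(nk\max\{1,1/d\})$ queries in expectation on one of them.
\end{theorem}

We use Pinsker's inequality $\|\mu-\nu\|_{TV}\le\sqrt{D(\mu\|\nu)/2}$
\cite{CT}. Divergence adds over independent samples and total variation is
symmetric. Hence the laws of $r$ independent Bernoulli$(p)$ bits and of $r$
independent Bernoulli$(q)$ bits are at distance at most $\sqrt{rd/2}$.

The null hypothesis in the next proof comes from \cite{MS} and is familiar from
bandit lower bounds \cite{ACFS}. So is the idea of limiting the number of
samples taken from one source \cite{MT}.

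\begin{lemma}\label{lem:needle}
Let $E_1,\dots,E_h$ be disjoint sets of pairs, $h\ge2$, with union $E$, and let
$j$ be uniform in $[h]$. Suppose the pairs in $E_j$ lie inside clusters, the
other pairs in $E$ lie across clusters, and the status of the pairs outside $E$
does not depend on $j$. An algorithm that finds $j$ with probability at least
$3/4$ makes $\Omega(h\max\{1,1/d\})$ queries to $E$ in expectation.
\end{lemma}

\begin{proof}
Assume that no query is repeated. Let $\tau$ be the expected number of queries
to $E$, and put $r=\lfloor1/(72d)\rfloor$. Write $\Pr_i$ for probability given
$j=i$, and $\Pr_0$ for probability when all pairs in $E$ are answered as pairs
across clusters. Under each of these laws the answers in $E_i$ are i.i.d., so
we may read them from an $i$th tape in the order in which they are requested.

Let $A_i$ be the event that, using at most $12\tau$ queries to $E$, the
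algorithm either outputs $i$ or issues an $(r+1)$st query to $E_i$. In every
run, at most $1+12\tau/(r+1)$ of these events occur. Also, $A_i$ depends on the
$i$th tape only through its first $r$ entries, and all other randomness has the
same law under $\Pr_0$ and $\Pr_i$. Thus
$\Pr_i(A_i)\le\Pr_0(A_i)+\sqrt{rd/2}\le\Pr_0(A_i)+\frac1{12}$. By Markov's
inequality, more than $12\tau$ queries go to $E$ with probability at most
$\frac1{12}$. Therefore
\[
\frac34-\frac1{12}\le\frac1h\sum_{i=1}^h\Pr\nolimits_i(A_i)
\le\frac1h+\frac{12\tau}{h(r+1)}+\frac1{12}.
\]
Since $h\ge2$, we get $\tau\ge h(r+1)/144$, and $r+1\ge\max\{1,1/(72d)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Case 1: $k\le n/2$.}
Fix $\lceil n/(20k)\rceil$ elements in each cluster. At least $0.45n$ elements
remain free. Choose their assignment uniformly among those in which no cluster
exceeds $4n/k$ elements. The result is balanced.

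Take a free element $v$ and condition on the assignment of all the others. A
cluster with no room for $v$ has more than $3n/k$ elements. So the cluster of
$v$ is uniform among $h>2k/3$ possibilities, and $h\ge2$. Apply
Lemma~\ref{lem:needle}, with $E_i$ the pairs joining $v$ to its $i$th possible
cluster. It shows that $v$ takes part in $\Omega(k\max\{1,1/d\})$ queries in
expectation. Sum over the free elements; each query is counted at most twice.

\emph{Case 2: $k>n/2$.}
Fix a partition into $k+1$ parts of size one or two, and merge two parts chosen
uniformly at random. The result is balanced. Apply Lemma~\ref{lem:needle} with
one set $E_i$ for each two parts, consisting of the pairs between them. Here
$h=\binom{k+1}2>nk/4$.
\end{proof}

\section{Information-Theoretic Optimal Algorithm}\label{sec:upper}

From now on the oracle is symmetric, and
\[
\delta=1-2p,\qquad m=\lceil C\log n/\delta^2\rceil,\qquad C=10^6 .
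\]
We have not optimized $C$. Only Lemma~\ref{lem:ml} needs more than $C=96$,
which is the constant in \cite{MS}.

\begin{theorem}\label{thm:main}
For $0<p<1/2$ there is a deterministic algorithm for \cc, which is not given
$k$, with the following guarantee. For every clustering, with probability at
least $1-5/n$, it makes at most $nkm=O\big(\frac{nk\log n}{(1-2p)^2}\big)$
queries, its output is the ML estimate based on all $\binom n2$ answers, and
every true cluster of size at least $m$ is a block of its output.
\end{theorem}

\begin{remark}
Here $d=\delta\log\frac{1+\delta}{1-\delta}$, so
$\max\{1,1/d\}=\Theta(1/\delta^2)$. The bounds of the two theorems differ by a
factor $O(\log n)$ for every $p$.
\end{remark}

Set $\omega(v,v)=0$, and write $\omega(A,B)=\sum_{a\in A}\sum_{b\in B}\omega(a,b)$
and $\omega(v,B)=\omega(\{v\},B)$. An answer has mean $\delta$ inside a cluster
and mean $-\delta$ across clusters.

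\head{The Maximum Likelihood Clustering.}
The \emph{weight} $w(Q)$ of a partition $Q$ is the sum of the answers on the
pairs inside its blocks. The number of answers that agree with $Q$ is $w(Q)$
plus the total number of negative answers. Since $p<1/2$, the likelihood of $Q$
increases with $w(Q)$. Fix any order on the partitions of $V$ for breaking
ties. The ML estimate $\hat Q$ is the first partition of maximum weight.

\head{Algorithm.}
An $m$-element set $S$ \emph{accepts} $v$ if $\omega(v,S)\ge\delta m/2$. It is
a \emph{seed} if it accepts each of its own members. (A degree condition of
this kind is used in \cite{MPZ} to check the output of a spectral method.) The
algorithm keeps a pool $U$ and a list of stored seeds, each with its own group
of elements. The pool and the list start empty.

\smallskip
\noindent\emph{Phase 1: One pass.} For $v=1,\dots,n$:
\begin{enumerate}
\item Query $v$ against all members of the stored seeds. If one of these seeds
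accepts $v$, add $v$ to the group of the first that does.
\item Otherwise query $v$ against $U$ and add $v$ to $U$. If $U$ now contains a
seed, remove one from $U$, store it, and let its members form a new group.
\end{enumerate}

\noindent\emph{Phase 2: The remaining elements.} Among the partitions of $V$
that have every group as a block, output the first of maximum weight. These
partitions differ only inside $U$, where all answers are known, so no further
query is needed.

\head{Analysis.}
We use Hoeffding's inequality \cite{H} in the following form. If $W$ is a sum
of independent variables $W_i$ with $|W_i|\le c_i$, and $t>0$, then each of
$\Pr(W\ge\E W+t)$ and $\Pr(W\le\E W-t)$ is at most
\begin{equation}\label{eq:h}
\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).
\end{equation}

Let the \emph{head} $F_i$ consist of the first $\min\{m,|V_i|\}$ elements of
$V_i$, and call it \emph{full} if $|F_i|=m$. Put $F=\bigcup_iF_i$. These sets
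do not depend on the answers.

\begin{lemma}\label{lem:seed}
With probability at least $1-2/n$:
\begin{enumerate}
\item[(a)] every full head $F_i$ accepts exactly the elements of $V_i$;
\item[(b)] every seed contained in $F$ is a full head.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The mean of $\omega(v,F_i)$ is at least $\delta(m-1)$ if $v\in V_i$, and is
$-\delta m$ otherwise. A wrong decision needs a deviation of at least
$\delta m/4$. By \eqref{eq:h} this has probability at most
$e^{-\delta^2m/32}\le n^{-3}$, and there are at most $n^2$ pairs $(v,i)$.

(b) Let $S\subseteq F$ be an $m$-element set that is not a head. Choose $i$
maximizing $|S\cap F_i|$, and put $X=S\setminus F_i$ and $j=|X|\ge1$. The
cluster of any element of $X$ contains at most half of $S$, so
$\E\,\omega(X,S)\le0$. But if $S$ is a seed, then $\omega(X,S)\ge j\delta m/2$.
The answers in $\omega(X,S)$ have coefficients $1$ or $2$ adding up to at most
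$jm$, so the squares of the coefficients add up to at most $2jm$. By
\eqref{eq:h},
\[
\Pr(S\text{ is a seed})\le e^{-j\delta^2m/16}\le n^{-6j}.
\]
The set $S$ is determined by $i$, the $j$ elements of $X$, and the
$|F_i|-m+j\le j$ elements of $F_i\setminus S$. So each $j$ arises from at most
$n^{2j+1}\le n^{3j}$ sets, and (b) fails with probability at most
$\sum_{j\ge1}n^{-3j}\le1/n$.
\end{proof}

\begin{lemma}\label{lem:run}
If (a) and (b) hold, the final groups are exactly the clusters of size at least
$m$, and the algorithm makes at most $nkm$ queries.
\end{lemma}

\begin{proof}
We show by induction that after $t$ steps the stored seeds are the full heads
contained in $[t]$, the group of a stored $F_i$ is $V_i\cap[t]$, and the pool
holds the rest of $[t]$ and lies in $F$. Let $v=t+1\in V_i$.

If $v\notin F_i$, then $F_i$ is stored, and by (a) it is the only stored seed
that accepts $v$. If $v\in F_i$, then $F_i$ is not stored, so by (a) $v$ enters
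the pool, which stays inside $F$. By (a) and (b), the seeds in the pool are
exactly the full heads in it. So a seed appears precisely when $v$ is the $m$th
element of $V_i$, and that seed is $F_i$. This completes the induction.

Every query has an endpoint in $F$, and $|F|\le km$.
\end{proof}

It follows that the output is $\hat Q$ whenever the clusters of size at least
$m$ are blocks of $\hat Q$. In particular this holds when $\hat Q$ is the true
clustering, which is the case argued in \cite{MS}. The next lemma is needed
only to remove that hypothesis.

\begin{lemma}\label{lem:ml}
With probability at least $1-3/n$, every cluster of size at least $m$ is a
block of $\hat Q$.
\end{lemma}

\begin{proof}
We use two claims, proved in Appendix~\ref{app}. The first controls cuts. The
second says that no element gains much from the members of other clusters in
its block. Let $Y_v$ be the set of elements that lie in the block of $\hat Q$
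containing $v$, but not in the cluster of $v$.

\begin{claim}\label{cl:cut}
With probability at least $1-1/n$ the following hold.
\begin{enumerate}
\item[(i)] If $|P|,|X|\ge m/50$ and no cluster meets both $P$ and $X$, then
$\omega(P,X)<0$.
\item[(ii)] If $K=P\sqcup Z$ is a cluster of size $s\ge m$ and $|P|\ge s/2$,
then $\omega(P,Z)\ge\delta s|Z|/5$, and $\omega(P,X)<\delta s|Z|/10$ for every
nonempty $X\subseteq V\setminus K$.
\end{enumerate}
\end{claim}

\begin{claim}\label{cl:pull}
With probability at least $1-2/n$ the following holds for all $s\ge m$. If
every cluster larger than $s$ is a block of $\hat Q$, then
$\omega(v,Y_v)<\delta s/10$ for all $v$.
\end{claim}

Assume both conclusions. Suppose that $K$ is a largest cluster that is not a
block of $\hat Q$, and that $s=|K|\ge m$. Remove the elements of $K$ from their
blocks and make $K$ a new block. The weight changes by
\[
\sum_{B}\Big(\tfrac12\,\omega(B\cap K,K\setminus B)-\omega(B\cap K,B\setminus K)\Big),
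\]
where $B$ runs over the blocks of $\hat Q$ that meet $K$. We show that every
summand is positive, which contradicts the choice of $\hat Q$.

If $|B\cap K|\le s/2$, then Claim~\ref{cl:cut}(ii) with $Z=B\cap K$ shows that
the first term is at least $\delta s|B\cap K|/10$. The subtracted term is
$\sum_{v\in B\cap K}\omega(v,Y_v)$, which is smaller by Claim~\ref{cl:pull}. If
$|B\cap K|>s/2$, apply Claim~\ref{cl:cut}(ii) with $P=B\cap K$,
$Z=K\setminus B$ and $X=B\setminus K$. Since $B\ne K$, the sets $X$ and $Z$ are
not both empty, so the summand is again positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-5/n$ the conclusions of Lemmas~\ref{lem:seed}
and~\ref{lem:ml} both hold. Lemma~\ref{lem:run} gives the query bound and shows
that the groups are the clusters of size at least $m$. By Lemma~\ref{lem:ml},
$\hat Q$ is among the partitions compared in Phase~2, so it is the output.
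\end{proof}

\head{Running Time.}
On the event of Lemma~\ref{lem:seed}, each step of Phase~1 examines at most
$\binom{km}m$ sets. This is quasi-polynomial for fixed $p$, as in \cite{MS}.
Phase~2 is the same final step as theirs, an exact optimization on at most $km$
elements. It can be omitted if only the large clusters are wanted.

\appendix
\section{Proofs of the claims in Lemma~\ref{lem:ml}}\label{app}

\begin{proof}[Proof of Claim~\ref{cl:cut}]
Put $\ell=m/100$. For disjoint nonempty sets $P$ and $X$, let $\xi(P,X)$ be the
number of correct answers between them minus the number of wrong ones. Its mean
is $\delta|P||X|$. We show that for all such $P,X$ and all
$K\in\{\emptyset,V_1,\dots,V_k\}$,
\begin{equation}\label{eq:cut}
\xi(P,X)>\frac\delta2\big(|P||X|-\ell r\big),
\qquad\text{where } r=|X|+|P\triangle K|.
\end{equation}
A failure is a deviation of at least
$\frac\delta2(|P||X|+\ell r)\ge\delta\sqrt{|P||X|\ell r}$. By \eqref{eq:h} it
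has probability at most $e^{-\delta^2\ell r/2}\le n^{-5r}$. Given $K$ and $r$,
there are at most $\binom{2n}r\le n^{2r}$ choices of $(X,P\triangle K)$. So the
total failure probability is at most $(n+1)\sum_{r\ge1}n^{-3r}\le1/n$.

For (i), take $K=\emptyset$. Here $\omega(P,X)=-\xi(P,X)$, and
$|P|,|X|\ge2\ell$ gives $|P||X|\ge\ell(|P|+|X|)$. For (ii), we have
$P\triangle K=Z$ and $\ell\le s/100$, so \eqref{eq:cut} gives
\[
\omega(P,Z)\ge\frac\delta2|Z|(|P|-2\ell)\ge\frac{\delta s|Z|}5,
\qquad
\omega(P,X)<\frac\delta2\big(\ell|Z|-(|P|-\ell)|X|\big)\le\frac{\delta s|Z|}{10}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:pull}]
\emph{Case 1: $p<1/40$.}
By \eqref{eq:h}, with probability at least $1-1/n$, every $v$ has at most
$p|V_i|+\sqrt{6|V_i|\log n}$ positive answers to each cluster $V_i$ other than
its own. This is less than $0.03s$ when $|V_i|\le s$, since
$\log n\le10^{-6}s$. Assume this event and that of Claim~\ref{cl:cut}.

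Suppose $\omega(v,Y_v)\ge\delta s/10$. Then
$T=\{x\in Y_v:\omega(v,x)=1\}$ has more than $0.09s$ elements. A cluster that
meets $Y_v$ is not a block of $\hat Q$. So it has size at most $s$, and it
contains fewer than $0.03s$ elements of $T$. Collect clusters one at a time
until together they contain at least $0.03s$ elements of $T$. More than $0.03s$
elements of $T$ remain outside them. Let $P$ be the part of the block of $v$
that lies in the collected clusters, and $X$ the rest of that block. By
Claim~\ref{cl:cut}(i), splitting the block into $P$ and $X$ increases the
weight, a contradiction.

\smallskip
\emph{Case 2: $p\ge1/40$.}
The set $Y_v$ depends on the answers at $v$, so \eqref{eq:h} does not apply
directly. However, the weight of a partition that keeps $u$ and $v$ together
involves $\omega(u,x)$ and $\omega(v,x)$ only through their sum. We condition
on these sums and use the randomness that is left. This serves the same purpose
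as a leave-one-out argument, such as the one in \cite{ZC}.

Fix $v$. For distinct $u,x$ outside the cluster of $v$, write $a=\omega(v,x)$
and $b=\omega(u,x)$. Using inverse probability weighting \cite{HT}, define
\[
\phi_{ux}=(a+\delta)\,\frac{\mathbf 1\{a+b=0\}}{\Pr(a+b=0\mid a)} .
\]
The denominator is $p$ or $1-p$, so $|\phi_{ux}|\le2/p\le80$. Moreover,
\begin{equation}\label{eq:phi}
\E[\phi_{ux}\mid a]=a+\delta
\qquad\text{and}\qquad
\E[\phi_{ux}\mid a+b]=0 .
\end{equation}
The first identity holds by construction, and it gives $\E\phi_{ux}=0$. The
second follows because $\phi_{ux}$ vanishes unless $a+b=0$. For a set $Y$
outside the cluster of $v$, let $\Phi(Y)$ be the sum of $\phi_{ux}$ over ordered
pairs of distinct $u,x\in Y$. The two identities bound $\Phi(Y_v)$ from
opposite sides.

\emph{Upper bound.}
Fix $u$ outside the cluster of $v$. Let $Q^u$ be the first partition of maximum
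weight among those that keep $u$ and $v$ together. Define $Y^u$ from $Q^u$ as
$Y_v$ is defined from $\hat Q$. Condition on the sums
$\omega(u,x)+\omega(v,x)$ for all $x\ne u,v$, and on all answers that do not
occur in these sums. This determines $Y^u$. The variables $\phi_{ux}$ remain
independent, and they have mean zero by \eqref{eq:phi}. So by \eqref{eq:h},
except with probability $n^{-3}$,
\[
\sum_{x\in Y^u\setminus\{u\}}\phi_{ux}\le200\sqrt{(|Y^u|-1)\log n}.
\]
With probability at least $1-1/n$ this holds for all $v$ and $u$. If
$u\in Y_v$, then $Q^u=\hat Q$ and $Y^u=Y_v$. Summing over $u\in Y_v$ gives,
whenever $y=|Y_v|\ge2$,
\begin{equation}\label{eq:up}
\Phi(Y_v)\le200\,y\sqrt{(y-1)\log n}.
\end{equation}

\emph{Lower bound.}
Fix a set $Y$ of size $y\ge2$ outside the cluster of $v$, and condition on the
answers at $v$. Then $\Phi(Y)$ is a sum of $\binom y2$ independent terms
$\phi_{ux}+\phi_{xu}$, each at most $160$ in absolute value. By
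\eqref{eq:phi} and \eqref{eq:h}, except with probability $n^{-2y}$,
\begin{equation}\label{eq:low}
\Phi(Y)\ge(y-1)\big(\omega(v,Y)+\delta y\big)-240\,y\sqrt{(y-1)\log n}.
\end{equation}
Since $n\sum_{y\ge2}\binom ny n^{-2y}\le1/n$, with probability at least $1-1/n$
this holds for all $v$ and $Y$, and in particular for $Y=Y_v$.

If $y=|Y_v|\ge2$, then \eqref{eq:up}, \eqref{eq:low} and the AM--GM inequality
give
\[
\omega(v,Y_v)\le440\sqrt{2y\log n}-\delta y
\le\frac{440^2}{2}\cdot\frac{\log n}\delta
<\frac{\delta m}{10}\le\frac{\delta s}{10}.
\]
If $|Y_v|\le1$, then $\omega(v,Y_v)\le1<\delta s/10$.
\end{proof}

\end{document}
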